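# The Total Forecast Loss of Diffusion Social Learning: When N Agents Are Worth Only Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Bayesian agent that learns, on its own, an event of prior probability $e^{-H}$ incurs a total logarithmic forecast loss of $H$. An inequality of Zhao and Sayed implies that $N$ agents who share this prior and cooperate by diffusion lose at most $H$ on weighted average. We examine how far this bound can be improved. For independent signals and doubly-stochastic weights with a positive spectral gap, the average loss is asymptotic to $H/(2-1/N)$ in two regimes: signals that are weak relative to the square root of the gap, and finely spaced events on a fixed network. For identical, independent Gaussian agents, this value is a lower bound at every signal strength, provided that the agents average uniformly or that there are only two events. The limit can fail under slow mixing. We construct a three-event example in which nearly disconnecting one agent divides the average loss by a factor of order $N$, which is the largest possible order.**

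***Index Terms*—Diffusion adaptation, non-Bayesian learning, consensus, logarithmic loss, lower bounds.**

## I. Introduction

Agents in a social network must act on their beliefs long before those beliefs converge, so it matters how much they lose while they learn. In the consensus strategy of [1], each agent averages its own Bayesian update with its neighbors' previous beliefs. In the diffusion strategy of Zhao and Sayed [2], it averages the updated beliefs. Later work, surveyed in [3], has largely compared strategies through the exponent at which false beliefs eventually vanish; see [4] for consensus and [5] for diffusion. That exponent ignores the period in which the truth is still considered unlikely, and its use as a performance measure has recently been criticized [6].

Our starting point is the proof in [2] that forecasts become correct. Inequality (28) of that work charges each forecast error to a decrease in the network risk. Summed over time, it bounds the network's total forecast loss by that of one Bayesian agent learning alone. Since the network sees $N$ times as many signals, one might expect the actual loss to be $N$ times smaller. We show the following.

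- For independent signals and a positive spectral gap, the agents' losses obey an asymptotic conservation law. It holds when signals are sufficiently weak relative to the gap (Theorem 1), or when the network is fixed and the events are finely spaced (Theorem 2). In these regimes, the bound from [2] is tight within a factor of two.
- For identical Gaussian agents with a common prior, the factor-two limit holds with no error term if all agents use the same weights, or if there are two events (Theorem 3).
- A slowly mixing network can gain a factor of order $N$ (Theorem 4). The example shows that the condition in Theorem 1 is sharp up to a constant, and that "two events" cannot be replaced by "three" in Theorem 3.

We know of no earlier lower bound on this loss for diffusion. For geometric averaging, [7] bounds a cumulative cost of decentralization from above, and [8] proves asymptotic normality. Limits that do not grow with $N$ are known for rational agents who observe only actions [9], [10]; they concern error exponents and have a different cause.

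Several ingredients are borrowed. The single-agent identity is the chain rule for Bayesian prediction [11]. The Perron-weighted average belief was used in [1]. The number $2N-1$ is familiar from stochastic approximation, where a gain $N$ times too large inflates the variance by $N^2/(2N-1)$ [12], although our proofs do not use this fact. Theorem 3 relies on a convexity theorem of Chen [13], related to the inequality of Paouris and Valettas [14].

## II. Problem Formulation

We follow the notation of [2]. There are $N$ agents, a finite event set $\Theta$, and a true event $\theta^o$. At time $i\ge1$, agent $k$ observes a signal $\xi_{k,i}$ with law $L_k(\cdot|\theta^o)$. All likelihoods $L_k(s|\theta)$ are positive, and signal spaces are finite unless the signals are stated to be Gaussian. For each $\theta\ne\theta^o$, some agent has $L_k(\cdot|\theta)\ne L_k(\cdot|\theta^o)$. Signal profiles are i.i.d. over time. We call the signals *independent* if they are also independent across agents.

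The combination matrix $A=[\alpha_{\ell k}]$ is left-stochastic and primitive, with Perron vector $y$ satisfying $Ay=y$ and $\sum_k y_k=1$. For $f\in\mathbb R^N$, let

$$\bar f=\sum_k y_kf_k,\qquad \|f\|^2=\sum_k y_kf_k^2,\qquad \operatorname{Var}_y f=\|f\|^2-\bar f^{\,2}.$$

The *spectral gap* $\gamma$ is the largest number in $[0,1]$ such that

$$\operatorname{Var}_y(A^{\mathsf T}f)\le(1-\gamma)\operatorname{Var}_y f\quad\text{for all } f. \tag{1}$$

It is positive, for instance, when $A$ is symmetric or has a positive diagonal.

Agent $k$ holds the belief $\mu_{k,i}$ at time $i$. We write $p_{k,i}=\mu_{k,i}(\theta^o)$, assume $p_{k,0}>0$ for some $k$, and set

$$H\triangleq-\log\bar p_0. \tag{2}$$

A uniform prior on $M$ events gives $H=\log M$. We say that the network *learns* if $\bar p_i\to1$ almost surely. Sufficient conditions are given in [1], [2].

Throughout, $C$ and $O(\cdot)$ refer to absolute constants, which may change from line to line.

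## III. Diffusion Social Learning and Its Loss

Each agent forms a forecast of its next signal and then a Bayesian update:

$$m_{k,i-1}(s)=\sum_\theta\mu_{k,i-1}(\theta)L_k(s|\theta),\qquad \psi_{k,i}(\theta)=\frac{\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta)}{m_{k,i-1}(\xi_{k,i})}.$$

To treat both strategies together, we take a matrix $B=[\beta_{\ell k}]$ with $0\le\beta_{\ell k}\le\alpha_{\ell k}$ and let

$$\mu_{k,i}=\sum_\ell\alpha_{\ell k}\,\mu_{\ell,i-1}+\sum_\ell\beta_{\ell k}\,(\psi_{\ell,i}-\mu_{\ell,i-1}). \tag{3}$$

Put $c=By$, so that $c_k\le y_k$, and assume $c_k>0$ for all $k$. Diffusion is the case $B=A$, with $c_k=y_k$. Consensus is the case where $B$ is the diagonal part of $A$, with $c_k=\alpha_{kk}y_k$.

The *total forecast loss* of agent $k$ is

$$R_k\triangleq\sum_{i\ge1}\mathbb E K_{k,i},\qquad K_{k,i}\triangleq D\big(L_k(\cdot|\theta^o)\,\|\,m_{k,i-1}\big), \tag{4}$$

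where $D$ is the KL-divergence. This is the agent's expected excess logarithmic loss over a forecaster who knows $\theta^o$.

When studying a single step $i$, we drop the time index. Beliefs before and after the step are written $\mu,p$ and $\mu',p'$, and $\mathbb E_*$ denotes expectation given the signals before time $i$. Define

$$z_k=\frac{L_k(\xi_{k,i}|\theta^o)}{m_{k,i-1}(\xi_{k,i})},\qquad\text{so that}\qquad \mathbb E_*\frac1{z_k}=1,\quad \mathbb E_*\log z_k=K_k. \tag{5}$$

Under diffusion, concavity gives $\sum_k y_k\log p_k'\ge\sum_k y_k\log(p_kz_k)$. Taking expectations and summing over time yields the bound implicit in [2]:

$$\sum_k y_kR_k\le-\sum_k y_k\log p_{k,0}. \tag{6}$$

For a common prior, the right-hand side equals $H$.

## IV. Loss Analysis

We track the logarithm of the average belief in the truth. Let $u_k=c_kp_k/\bar p$ for $k\ge1$, and let $u_0=1-\sum_{k\ge1}u_k\ge0$ and $z_0=1$. Averaging (3) gives

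$$\frac{\bar p'}{\bar p}=\sum_{k=0}^Nu_kz_k. \tag{7}$$

The *progress* of the step is $G\triangleq\mathbb E_*\log(\bar p'/\bar p)$. Unmarked sums over agents run from $1$ to $N$. We first show that the total progress is fixed.

*Lemma 1:* At every step, $0\le G\le\sum_kK_k$. If the network learns, then

$$\sum_{i\ge1}\mathbb EG_i=H,\qquad\text{and hence}\qquad\sum_kR_k\ge H. \tag{8}$$

*Proof:* Concavity in (7) gives $G\ge\sum_ku_kK_k\ge0$. Next, let $z,\tilde z$ be positive random variables whose reciprocals have mean at most one, and let $t\in[0,1]$. By convexity, $tz+(1-t)\tilde z$ has the same property. Moreover,

$$\log\big(tz+(1-t)\tilde z\big)=\log z+\log\tilde z+\log\Big(\frac t{\tilde z}+\frac{1-t}z\Big),$$

and the last term has nonpositive mean by Jensen's inequality. Merging the terms of (7) one at a time gives $G\le\sum_kK_k$ and $\mathbb E_*[\bar p/\bar p']\le1$.

It follows that $\mathbb E[1/\bar p_n]\le e^H$, so the nonnegative variables $-\log\bar p_n$ are uniformly integrable. If the network learns, then $\sum_{i\le n}\mathbb EG_i=H+\mathbb E\log\bar p_n\to H$. ∎

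An isolated Bayesian agent has $G=K$, so it loses exactly $H$ if it learns. By (8), no network that learns has average loss below $H/N$. These statements and (6) also hold for Gaussian signals, with the same proofs.

We now compare progress with loss more precisely. Call a step *$\delta$-quiet* if $|z_k-1|\le\delta$ for every agent and every possible value of its signal. This property is determined by the past. In the next two lemmas, $\delta$ is below a sufficiently small absolute constant.

*Lemma 2:* On a $\delta$-quiet step, $K_k\le\delta^2$, and $w_k=z_k-1$ satisfies

$$\mathbb E_*w_k=(2+O(\delta))K_k,\qquad\mathbb E_*w_k^2=(2+O(\delta))K_k. \tag{9}$$

Moreover, $G\le(2+C\delta)\sum_ku_kK_k$. If the signals are independent, then

$$G=\sum_ku_k\big(2-u_k+O(\delta)\big)K_k. \tag{10}$$

*Proof:* Since $1/z_k=1-w_k+w_k^2/z_k$, relation (5) gives $\mathbb E_*w_k=(1+O(\delta))\mathbb E_*w_k^2$. Expanding the logarithm then gives $K_k=(\frac12+O(\delta))\mathbb E_*w_k^2$. This proves (9) and $K_k\le\delta^2$.

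Let $W=\sum_ku_kw_k$. Then $G=\mathbb E_*\log(1+W)\le\mathbb E_*W$, which is the stated upper bound. Since $|W|\le\delta$ and $W^2\le\sum_ku_kw_k^2$, we also have

$$G=\mathbb E_*W-\tfrac12\mathbb E_*W^2+O(\delta)\sum_ku_kK_k.$$

Under independence, the cross terms of $\mathbb E_*W^2$ add up to $\sum_{k\ne\ell}u_ku_\ell\,\mathbb E_*w_k\,\mathbb E_*w_\ell=O(\delta)\sum_ku_kK_k$. Substituting (9) gives (10). ∎

The weights $u_k$ are random and may be correlated with the losses $K_k$. To replace them by $c_k$, we control the disagreement between agents by the loss itself. Define

$$v=\frac{\operatorname{Var}_y p}{\|p\|^2},\qquad\hat K=\sum_kc_kK_k.$$

*Lemma 3:* On a $\delta$-quiet step,

$$\sum_k|u_k-c_k|K_k\le\delta\sqrt{2v\hat K}+4\delta^2v, \tag{11}$$

$$\mathbb E_*\log\frac{\|p'\|^2}{\|p\|^2}\le-(\gamma-C\delta^2)v+C\hat K. \tag{12}$$

*Proof:* If $v>1/2$, the left-hand side of (11) is at most $2\delta^2\le4\delta^2v$. Otherwise,

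$$\sum_kc_k(p_k/\bar p-1)^2\le\frac v{1-v}\le2v,\qquad\sum_kc_kK_k^2\le\delta^2\hat K,$$

and (11) follows from the Cauchy–Schwarz inequality.

For (12), let $\tilde p=A^{\mathsf T}p$, whose $y$-average is $\bar p$. Since $p_k'=\tilde p_k+\sum_\ell\beta_{\ell k}p_\ell w_\ell$,

$$\begin{aligned}
\mathbb E_*\|p'\|^2&\overset{(a)}\le\|\tilde p\|^2+\sum_{k,\ell}y_k\beta_{\ell k}\big(2\tilde p_kp_\ell\,\mathbb E_*w_\ell+p_\ell^2\,\mathbb E_*w_\ell^2\big)\\
&\overset{(b)}\le\|\tilde p\|^2+C\sum_{k,\ell}y_k\beta_{\ell k}K_\ell\,(\tilde p_k^2+p_\ell^2)\\
&\overset{(c)}\le\|p\|^2-\gamma\operatorname{Var}_y p+C\bar p^2\hat K+C\delta^2\operatorname{Var}_y p.
\end{aligned}$$

Step (a) uses $\sum_\ell\beta_{\ell k}\le1$, and step (b) uses (9). Step (c) uses (1), $K_\ell\le\delta^2$, and $t^2\le2\bar p^2+2(t-\bar p)^2$ for $t=\tilde p_k$ and $t=p_\ell$. Dividing by $\|p\|^2$ and using $\log x\le x-1$ gives (12). ∎

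*Lemma 4:* There is an absolute constant $\epsilon_0>0$ with the following property. Assume that the network learns, that $\gamma>0$, and that $\epsilon\triangleq\delta/\sqrt\gamma\le\epsilon_0$. Let $\Lambda$ bound all ratios $L_k(s|\theta)/L_k(s|\theta')$, and let $T<\infty$ be the expected number of steps that are not $\delta$-quiet. Then

$$2\sum_kc_kR_k\ge H-C(\epsilon H+T\log\Lambda). \tag{13}$$

If the signals are independent, then

$$\Big|\sum_kc_k(2-c_k)R_k-H\Big|\le C(\epsilon H+T\log\Lambda). \tag{14}$$

*Proof:* Fix a horizon $n$. Let $R_{k,n}$, $\hat R_n$, $V_n$ and $H_n$ be the expected sums of $K_k$, $\hat K$, $v$ and $G$ over the first $n$ steps. Put $S_n=H+\hat R_n+T\log\Lambda$.

On any step, $G$ and $K_k$ lie in $[0,\log\Lambda]$. Also $p'\le\Lambda A^{\mathsf T}p$ entrywise, so

$$\log\frac{\|p'\|^2}{\|p\|^2}\le2\log\Lambda-\gamma v.$$

We sum this inequality over the steps that are not quiet, and (12) over the others. After taking expectations, the left-hand sides telescope to

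$$\mathbb E\log\|p_n\|^2-\log\|p_0\|^2\ge2\,\mathbb E\log\bar p_n\ge-2H,$$

where the last inequality holds because $G\ge0$. For small $\epsilon_0$ we have $C\delta^2\le\gamma/2$ in (12), and hence

$$V_n\le CS_n/\gamma.$$

By (11) and the Cauchy–Schwarz inequality, the expected sum of $\sum_k|u_k-c_k|K_k$ over the quiet steps is at most

$$\delta\sqrt{2V_n\hat R_n}+4\delta^2V_n\le C\epsilon S_n.$$

Since $\delta\le\epsilon$, Lemma 2 gives $H_n\le2\hat R_n+C\epsilon S_n+T\log\Lambda$. Rearranging and using $H_n\uparrow H$ proves (13).

For independent signals, we use (10) and the fact that $t(2-t)$ is $2$-Lipschitz on $[0,1]$ to get

$$\Big|\sum_kc_k(2-c_k)R_{k,n}-H_n\Big|\le C\epsilon S_n+2T\log\Lambda.$$

The sum on the left is at least $\hat R_n$. For small $\epsilon_0$, this forces $S_n\le C(H+T\log\Lambda)$. Letting $n\to\infty$ proves (14). ∎

We arrive at the conservation law. Its constants do not depend on the number of agents, the number of events, the signal spaces, or the priors.

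*Theorem 1 (Weak signals):* Assume that the network learns, that $\gamma>0$, and that

$$\Big|\frac{L_k(s|\theta^o)}{L_k(s|\theta)}-1\Big|\le\delta\quad\text{for all }k,s,\theta, \tag{15}$$

where $\epsilon=\delta/\sqrt\gamma\le\epsilon_0$. Then $\sum_kc_kR_k\ge(1-C\epsilon)H/2$. If the signals are independent, then

$$\sum_kc_k(2-c_k)R_k=(1+O(\epsilon))\,H. \tag{16}$$

*Proof:* Each forecast $m_k(s)$ lies between the smallest and the largest of the values $L_k(s|\theta)$. Every step is therefore $\delta$-quiet, and Lemma 4 applies with $T=0$. ∎

Under these conditions and with a common prior, diffusion has $\sum_ky_kR_k$ between $(1-C\epsilon)H/2$ and $H$, whatever the dependence between the agents' signals. For independent signals and doubly-stochastic $A$, (16) becomes

$$\frac1N\sum_kR_k=(1+O(\epsilon))\times\begin{cases}\dfrac H{2-1/N}&\text{for diffusion},\\[3mm]\dfrac H{\alpha(2-\alpha/N)}&\text{for consensus with all }\alpha_{kk}=\alpha.\end{cases} \tag{17}$$

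To leading order, the loss of diffusion depends neither on the topology nor on which agents are informed. Formula (17) also quantifies, in terms of forecast loss, the advantage of diffusion seen in the simulations of [2]. Under uniform averaging, for example, consensus loses about $N$ times as much.

The same law holds for signals of ordinary strength when most of $H$ is spent separating the truth from nearby events. Fix $A$ and $B$ with $\gamma>0$, fix the signal spaces, and fix $\kappa>0$. Call a problem *admissible* if its signals are independent, all its likelihoods are at least $\kappa$, and the agents share a prior $\pi$. For $\eta>0$, let

$$\Theta(\eta)=\{\theta:L_k(s|\theta)\ge e^{-\eta}L_k(s|\theta^o)\text{ for all }k,s\}.$$

*Lemma 5:* For each $a\in(0,1)$, there are $\eta,C_1>0$, depending only on $A,B,\kappa,a$, such that the following holds in every admissible problem. For any agent $j$, signal $s$ and choice of sign, the set

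$$\Gamma=\{\theta:\pm(L_j(s|\theta)-L_j(s|\theta^o))\ge a\}$$

satisfies $\bar\mu_i(\Gamma)\to0$ almost surely, and

$$\sum_{i\ge0}\mathbb P\big(\bar\mu_i(\Gamma)>a\big)\le C_1\big(1-\log\pi(\Theta(\eta))\big). \tag{18}$$

*Proof:* We may assume $\pi(\Gamma)>0$. For any set $F$ with $\pi(F)>0$, let $r_k^F$ be the average of $L_k(\xi_{k,i}|\theta)/L_k(\xi_{k,i}|\theta^o)$ under $\mu_k$ conditioned on $F$. Then $\mathbb E_*r_k^F=1$ and $\psi_k(F)=\mu_k(F)z_kr_k^F$. Both $r_k^F$ and $z_kr_k^F$ lie in $[\kappa,1/\kappa]$. As in (7),

$$\frac{\bar\mu'(F)}{\bar\mu(F)}=u_0^F+\sum_ku_k^Fz_kr_k^F,\qquad u_k^F=\frac{c_k\mu_k(F)}{\bar\mu(F)},\quad u_0^F=1-\sum_ku_k^F. \tag{19}$$

Each step multiplies the vector $(\mu_k(F))_k$ by a matrix lying entrywise between $\kappa A^{\mathsf T}$ and $A^{\mathsf T}/\kappa$. Choose $n$ with $A^n>0$. The ratio of any two entries of the vector is then at least $\kappa^{2n}\min_{\ell,k}[A^n]_{\ell k}$. From time $n$ onward this follows from the last $n$ multiplications, and before time $n$ it follows from the common prior. Hence $u_k^F\ge u_{\min}$ for all $k\ge1$, where $u_{\min}>0$ depends only on $A,B,\kappa$.

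Let $K_{\max}=\max_kK_k$. For $F=\Theta(\eta)$ we have $r_k^F\ge e^{-\eta}$, so concavity in (19) gives

$$\mathbb E_*\log\frac{\bar\mu'(\Theta(\eta))}{\bar\mu(\Theta(\eta))}\ge u_{\min}K_{\max}-\eta. \tag{20}$$

For $F=\Gamma$, consider $Q=u_0^\Gamma+\sum_ku_k^\Gamma r_k^\Gamma$. It has conditional mean one and is at most $1/\kappa$. The definition of $\Gamma$ gives $\mathbb E_*(r_j^\Gamma-1)^2\ge a^2$, so independence gives $\mathbb E_*(Q-1)^2\ge u_{\min}^2a^2$. Since $\log x\le x-1-\kappa^2(x-1)^2/2$ on $(0,1/\kappa]$,

$$\mathbb E_*\log Q\le-3\rho,\qquad\rho\triangleq\kappa^2u_{\min}^2a^2/6.$$

Pinsker's inequality gives $z_k\le1+\sqrt{K_{\max}}/\kappa$. Therefore,

$$\mathbb E_*\log\frac{\bar\mu'(\Gamma)}{\bar\mu(\Gamma)}\le-3\rho+\frac{\sqrt{K_{\max}}}\kappa\le-2\rho+\frac{K_{\max}}{4\rho\kappa^2}. \tag{21}$$

Set $\lambda=1/(4\rho\kappa^2u_{\min})$ and $\eta=\rho/\lambda$. By (20) and (21), the process

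$$U_i=\log\bar\mu_i(\Gamma)-\lambda\log\bar\mu_i(\Theta(\eta))$$

has conditional drift at most $-\rho$. Its increments are bounded in absolute value by $(1+\lambda)\log(1/\kappa)$. By Azuma's inequality, $\mathbb P(U_i>U_0-\rho i/2)$ decays geometrically, at a rate that depends only on $A,B,\kappa,a$. Both claims follow, since $\log\bar\mu_i(\Gamma)\le U_i$ and $U_0\le-\lambda\log\pi(\Theta(\eta))$. ∎

*Theorem 2 (Finely spaced events):* Consider a sequence of admissible problems, with the network, signal spaces and $\kappa$ fixed as above. Assume that $H\to\infty$ and that $\log\pi(\Theta(\eta))=o(H)$ for every fixed $\eta>0$. Then

$$\sum_kc_k(2-c_k)R_k=(1+o(1))\,H.$$

*Proof:* In each problem, every false event belongs to some set $\Gamma$ once $a$ is small enough. The network therefore learns, by Lemma 5.

Fix $\delta\le\epsilon_0\sqrt\gamma$ and take $a=\delta\kappa y_{\min}/3$, where $y_{\min}=\min_ky_k$. If $\bar\mu(\Gamma)\le a$ for all the corresponding sets $\Gamma$, then

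$$|m_k(s)-L_k(s|\theta^o)|\le a+2a/y_{\min}\le\delta\kappa$$

for all $k$ and $s$, so the step is $\delta$-quiet. The number of these sets is fixed, so (18) gives $T=o(H)$. We apply (14) with $\Lambda=1/\kappa$, divide by $H$, pass to the limit along the sequence, and let $\delta\to0$. ∎

For example, let the agents toss independent coins whose common bias is one of $M$ equally spaced values in $[1/4,3/4]$, with a uniform prior. Fix any doubly-stochastic network with $\gamma>0$. As $M\to\infty$, diffusion has average loss $(1+o(1))\frac N{2N-1}\log M$, whatever the true bias.

The data would allow much better. Averaged over the true bias, the loss of a Bayesian forecast after $j$ tosses is nonincreasing in $j$ and sums to $\log M$. A center that sees all coins pays only the terms $j=0,N,2N,\dots$, which total at most $\log2+(\log M)/N$.

For Gaussian signals, the lower bound needs no limit and holds in every dimension.

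*Theorem 3 (Gaussian signals):* Let the agents use diffusion with a common prior. Let each $L_k(\cdot|\theta)$ be the Gaussian density on $\mathbb R^d$ with mean $h(\theta)$ and identity covariance. Assume that either (a) all columns of $A$ are equal, or (b) $|\Theta|=2$. Then, for any dependence between the agents' signals,

$$\sum_ky_kR_k\ge H/2.$$

If, in addition, the signals are independent and $A$ is doubly-stochastic, then

$$\frac1N\sum_kR_k\ge\frac H{2-1/N}.$$

*Proof:* By (6), $K_{k,i}\to0$ almost surely. The loss $K_k$ is a continuous function of the belief. It vanishes only at the point mass on $\theta^o$, because Gaussian densities with distinct means are linearly independent. Hence the network learns.

We use [13, Theorem 1]. Let $\xi$ be a standard Gaussian vector, and let $f$ be convex with $\mathbb Ee^{tf(\xi)}<\infty$ for all $t>0$. That theorem states that $\Phi(t)=t^{-1}\log\mathbb Ee^{tf(\xi)}$, with $\Phi(0)=\mathbb Ef(\xi)$, is convex on $\mathbb R$.

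Translate so that $h(\theta^o)=0$. The function

$$-\log z_k=\log\sum_\theta\mu_k(\theta)\,e^{\langle h(\theta),\xi_{k,i}\rangle-|h(\theta)|^2/2}$$

is convex and Lipschitz in $\xi_{k,i}$. By (5), it has $\Phi(0)=-K_k$ and $\Phi(1)=0$. Thus $\Phi(t)\le(t-1)K_k$ on $[0,1]$, and the reverse inequality holds for $t\le0$. Multiplying by $t$ and putting $x=-t$, we obtain

$$\log\mathbb E_*z_k^x\le x(1+x)K_k\qquad\text{for all }x\ge-1. \tag{22}$$

Let $\omega=0$ for the first claim and $\omega=1/N$ for the second. Define

$$g_k=e^{\omega(1-\omega)K_k}\,\mathbb E_*z_k^{1-\omega}.$$

By (22), $\log g_k\le2(1-\omega)K_k$. Since $u_0=0$ for diffusion,

$$\begin{aligned}
G&=\omega\sum_\ell K_\ell+\mathbb E_*\log\sum_ku_kz_k^{1-\omega}\prod_{\ell\ne k}z_\ell^{-\omega}\\
&\le\omega^2\sum_\ell K_\ell+\log\sum_ku_kg_k.
\end{aligned} \tag{23}$$

The last step uses Jensen's inequality, independence when $\omega>0$, and (22) with $x=-\omega$.

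We claim that $\sum_ku_kg_k\le\prod_kg_k^{y_k}$. In case (a), all agents hold the same belief, so the $g_k$ are equal and the claim holds.

In case (b), $g_k=g(p_k)$ for a single function $g$. Indeed, an agent with belief $p$ in the truth has $z=1/(p+(1-p)r)$, where $r$ is the likelihood ratio of the false event to the true one. Both $\mathbb E_*z^{1-\omega}$ and $\mathbb E_*\log z$ are convex in $p$ and are smallest at $p=1$. Hence $g$ is nonincreasing. On the other hand,

$$p\,g(p)=p^{\omega^2}\,e^{\omega(1-\omega)\mathbb E_*\log(pz)}\;\mathbb E_*(pz)^{1-\omega}$$

is nondecreasing, because $pz$ is. Chebyshev's sum inequality, applied to $p_kg_k$ and $1/g_k$, gives $\bar p\ge(\sum_ky_kp_kg_k)(\sum_ky_k/g_k)$. Consequently,

$$\sum_ku_kg_k\le\Big(\sum_k\frac{y_k}{g_k}\Big)^{-1}\le\prod_kg_k^{y_k}.$$

We substitute the claim into (23), recalling that $y_k=\omega$ when $\omega>0$. This gives $G\le(2-\omega)\sum_ky_kK_k$, and (8) completes the proof. ∎

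## V. A Network That Breaks the Limit

We now show that the factor-two limit can fail by the largest possible order. Let $N$ be large, $\sigma=N^{-1/2}$ and $\zeta=\sigma^2/100$. Writing $J_n$ for the $n\times n$ matrix with all entries $1/n$, take

$$A=\zeta J_N+(1-\zeta)\begin{bmatrix}J_{N-1}&0\\0&1\end{bmatrix}. \tag{24}$$

Agents $1,\dots,N-1$ form a clique, and agent $N$ is nearly isolated. The matrix is symmetric with eigenvalues $1$, $1-\zeta$ and $0$, so $\gamma\ge\zeta$.

Let $\Theta=\{\theta^-,\theta^o,\theta^+\}$. The common prior gives mass $e^{-H}<1/2$ to $\theta^o$ and splits the rest equally. The signals are independent and identically distributed. Under $\theta^o$, a signal $\xi$ either is standard Gaussian, or takes the values $-\sqrt2,0,\sqrt2$ with probabilities $\frac14,\frac12,\frac14$. In both versions,

$$r^\pm(s)\triangleq\frac{L_k(s|\theta^\pm)}{L_k(s|\theta^o)}=\frac{e^{\pm\sigma s}}{\mathbb Ee^{\sigma\xi}}.$$

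The three-valued version satisfies all assumptions of [2], with $s=0$ as the prevailing signal. It also satisfies (15) with $\delta=2\sigma$, so $\delta/\sqrt\gamma\le20$.

The idea is as follows. The clique keeps the two false events nearly balanced, which produces good forecasts but little progress. Agent $N$ cannot keep this balance, so it forecasts worse and discovers the truth sooner. It then passes the truth on to the others.

*Theorem 4:* For all sufficiently large $N$ and all $H>\log2$, diffusion over (24) satisfies, in both versions,

$$\frac1N\sum_kR_k\le C\Big(\frac HN+\log N\Big).$$

*Proof:* We begin with one-step expansions. Write $r^\pm(\xi)=1\pm\sigma X+\sigma^2Y$, where $X$ is odd in $\xi$ and $Y$ is even. Then $\mathbb EX=\mathbb EY=0$ and $\mathbb EX^2=1+O(\sigma^2)$. For a belief $\mu$, let $p=\mu(\theta^o)$, $q=1-p$ and $b=\mu(\theta^+)-\mu(\theta^-)$. Let $\tilde b$ be the value of $b$ after the Bayesian update. Direct calculation gives

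$$\begin{aligned}
1/z&=1+\sigma bX+\sigma^2qY,\\
w^\pm\triangleq\psi(\theta^\pm)/\mu(\theta^\pm)-1&=z\big(\sigma(\pm1-b)X+\sigma^2pY\big),\\
\tilde b-b&=z\big(\sigma(q-b^2)X+\sigma^2bpY\big).
\end{aligned}$$

The variables $|X|$, $|Y|$, $r^\pm$, $1/r^\pm$, $z$ and $1/z$ are all at most $Ce^{|\xi|}$. Taylor remainders in $\sigma$ are therefore bounded in mean, uniformly in $\mu$. The terms of order $\sigma^3$ are multiples of $XY$ or $X^3$ and have mean zero. We obtain

$$K=\tfrac12\sigma^2b^2+O(\sigma^4), \tag{25}$$

$$\mathbb E_*(w^++w^-)=2\sigma^2b^2+O(\sigma^4)=4K+O(\sigma^4), \tag{26}$$

$$\mathbb E_*\tilde b^2-b^2=\sigma^2(q-b^2)(q-3b^2)+O(\sigma^3)\ge\sigma^2(q^2-4b^2)-C\sigma^3. \tag{27}$$

*Agent $N$.* Let $\tau$ be the first time at which $p_{N,i}\ge1/2$, and evaluate $U=\log p+b^2/8$ at this agent's belief. The combination step gives $p'\ge(1-\zeta)pz$ and $|b'-\tilde b|\le2\zeta$. Before $\tau$ we have $q>1/2$. By (25) and (27), for large $N$,

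$$\mathbb E_*U'-U\ge\frac{\sigma^2q^2}8-2\zeta-C\sigma^3\ge\frac{\sigma^2}{100}.$$

Since $U_0=-H$ and $U\le1/8$, stopping at $\min(\tau,n)$ and letting $n\to\infty$ gives

$$\mathbb E\tau\le100N(H+1). \tag{28}$$

By (25), the expected loss of agent $N$ through time $\tau$ is at most $C(H+1)$.

*The clique.* Its members always share one belief $\nu$, and

$$\nu'(\theta^\pm)\ge(1-\zeta/N)\,\nu(\theta^\pm)\,(1+W^\pm),$$

where $W^\pm$ is the average of $N-1$ conditionally independent copies of $w^\pm$. Each copy has mean $O(\sigma^2)$ and fourth moment $O(\sigma^4)$. Hence

$$\mathbb E_*(W^\pm)^4=O(\sigma^8+\sigma^4/N^2)=O(N^{-4}).$$

Convexity gives $\mathbb E_*(1+W^\pm)^{-2}\le\mathbb E_*(1+w^\pm)^{-2}\le C$. Using $\log(1+x)\ge x-x^2/(1+x)$ and the Cauchy–Schwarz inequality, we get

$$\mathbb E_*\log(1+W^\pm)\ge\mathbb E_*w^\pm-CN^{-2}.$$

By (26), the quantity $\log\nu(\theta^+)+\log\nu(\theta^-)$ therefore has conditional drift at least $4K_1-CN^{-2}$. It starts above $-\log16$ and is never positive. Stopping as before and using (28), we find that each clique member has

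$$\mathbb E\sum_{i\le\tau}K_{1,i}\le C+CN^{-2}\,\mathbb E\tau\le C(1+H/N).$$

*After time $\tau$.* Some agent has $\psi_{\ell,\tau}(\theta^o)\ge1/2$, and every entry of $A$ is at least $\zeta/N$. Hence $p_{k,\tau}\ge1/(200N^2)$ for all $k$. Applying (6) from time $\tau$ bounds the remaining average loss by $\log(200N^2)$.

Adding the three contributions, with agent $N$ weighted by $1/N$, proves the theorem. ∎

For $H\ge N\log N$, the average loss is $O(H/N)$, which matches the lower bound (8) up to a constant. With uniform averaging, $A=J_N$, the same agents lose at least $(1/2-o(1))H$, by Theorem 1 in the three-valued version and by Theorem 3 in the Gaussian version.

The three-valued version shows that $\epsilon_0$ in Theorem 1 marks a real threshold: at $\delta/\sqrt\gamma\le20$, no constant fraction of $H$ bounds the average loss from below. The Gaussian version shows that case (b) of Theorem 3 does not extend to three events. The example requires a truth of very small prior probability. It can be restated with a uniform prior on an odd number $M$ of events by replacing each false event with $(M-1)/2$ copies.

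## VI. Conclusion

We measured diffusion social learning by the total forecast loss that the analysis in [2] bounds from above. For independent signals and a positive spectral gap, the sum $\sum_kc_k(2-c_k)R_k$ is asymptotic to $H$ when the signals are weak relative to the square root of the gap, or when the events are finely spaced on a fixed network. In these regimes, and in the Gaussian settings of Theorem 3, that bound cannot be improved by more than a factor of two. Outside them, less thorough diffusion can be much better: one nearly isolated agent can reduce the network's average loss by a factor of order $N$.
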